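\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defa}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vv}{\mathrm{v}}

\title{\LARGE \bf Stability of Time-Varying Opinion Dynamics under a
Path-Length Condition: A Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abedinzadeh and Akyol state that the time-varying Friedkin--Johnsen (TVFJ)
model is asymptotically stable if infinitely many disjoint time windows are
\emph{defected temporal graphs} (DTGs). In such a window, every agent is
reached from an $\epsilon$-stubborn agent by a temporal path with edge weights
at least $w$. We give a short proof of the correct form of this theorem.
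Discarding every susceptibility matrix but one yields the contraction bound in
a single inequality, without the induction and case analysis of earlier
proofs. For fixed $\epsilon,w\in(0,1)$, we show that: (i) the model is
\emph{asymptotically stable} if $\sum_m w^{\ell_m}=\infty$, where $\ell_m$ is
the path length needed in the $m$-th window; (ii) the original statement
therefore holds, for windows of any length, if paths may not revisit an agent;
and (iii) if paths may revisit agents, the original statement is \emph{false},
and for two or more agents no weaker condition on the $\ell_m$ alone suffices.
The known stability theorems for semi-periodic defected networks, and for
trust-based models with recurring weakly defected windows of bounded length,
follow in a few lines.
\end{abstract}

\section{Introduction}
A basic question about an evolving social network is whether its members
eventually forget their initial opinions. In the French--DeGroot
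model~\cite{degroot}, agents only average, and the outcome depends on where
they start. The Friedkin--Johnsen model~\cite{fj} adds stubborn agents, who are
drawn back toward innate opinions. Its time-varying version (TVFJ) is
asymptotically stable when this pull erases the initial state.

Abedinzadeh and Akyol~\cite{aa} proposed a graph-theoretic test for this
property. They call a time window a \emph{defected temporal graph} (DTG) if, in
one of its layers, every agent has been reached from a strictly stubborn agent
along sufficiently heavy edges. Their main result, \cite[Theorem~1]{aa}, is the
following assertion.
\begin{quote}
(S) \emph{A TVFJ model with infinitely many pairwise disjoint DTG windows is
asymptotically stable.}
\end{quote}

Our aim is a simpler proof. The idea is that removing stubbornness can only
increase the entries of the state transition matrix. To bound one row sum, we
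may therefore ignore stubbornness in every layer except the one in which the
relevant path starts. What remains is a French--DeGroot product, and the weight
of the path is one term in an entry of that product.

Statement (S) itself needs care. The proof in~\cite{aa} concludes that an
infinite product vanishes because each factor is less than one, and the
definitions there do not say whether a temporal path may revisit an agent. If
it may not, we prove (S) as stated. If it may, (S) cannot be proved, since it
fails for two agents. In that case we prove it under an additional divergence
condition on the path lengths, and show that this condition is the weakest
possible one in terms of those lengths.

\textbf{Related Work.} The closest earlier work, and the simplest complete
proof known to us, is that of Proskurnikov, Tempo, Cao, and
Friedkin~\cite{ptcf}. Their Lemma~11 contains the contraction bound that we
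reprove, and their Theorem~12 gives stability for windows of bounded length.
They derive an identity for the row deficiencies of a matrix product and then
use induction on recursively defined sets of agents. Safavi and Khan~\cite{sk}
obtained a bound of the same form for single-agent updates with positive
self-weights, and used a divergent series to admit slowly growing windows. The
entrywise comparison of Friedkin--Johnsen and French--DeGroot products appears
in~\cite[Section~4.2]{pvft} for a randomized model, and a one-step version
occurs inside the induction that proves~\cite[Theorem~5]{ptcf}. For consensus,
Moreau~\cite{moreau} showed that connectivity over unbounded windows is
insufficient, and Lorenz~\cite{lorenz} studied how fast the windows may grow.
Paz et al.~\cite{paz} attribute such failures to cumulative influence that
fades along time-ordered paths. Our counterexample adapts this known mechanism
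to DTGs.

\textbf{Contributions.} This paper provides:
\begin{itemize}
\item A proof of the known DTG contraction bound by one matrix comparison.
\item A resulting proof of (S) under the divergence condition, which holds
automatically for paths without repeated agents and for windows of bounded
length.
\item For two or more agents, an unstable model for every sequence of path
lengths that violates the condition.
\item Short derivations of the semi-periodic and trust-based theorems
\cite[Theorems~2 and~3]{aa}.
\end{itemize}
None of the proofs relies on a cited result.

\textbf{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:model} fix the
notation and the model. Section~\ref{sec:temporal} defines DTGs and proves the
contraction bound. Section~\ref{sec:stability} contains the counterexample, the
stability theorem, its sharpness, and the semi-periodic case.
Section~\ref{sec:trust} treats trust-based models, and
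Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}
The entries of a matrix $A$ are written $a_{ij}$, and $\one$ is the all-ones
vector. Inequalities between vectors or matrices are entrywise. We use the
submultiplicative norm
\[
\|A\|:=\max_i\sum_j|a_{ij}|,
\]
which for $A\ge0$ is the largest entry of $A\one$. A matrix $A\ge0$ is
\emph{sub-row-stochastic} if $A\one\le\one$, and \emph{row-stochastic} if
$A\one=\one$. Both classes are closed under multiplication. A \emph{window}
$[a,b)$ is a nonempty set of times $\{a,\dots,b-1\}$ with $a\ge0$, and its
length is $b-a$.

\section{Opinion Dynamics Model}
\label{sec:model}
Agents $\vv_1,\dots,\vv_n$ have expressed opinions $\mathbf{x}[t]$ and fixed
innate opinions $\mathbf{s}$. The TVFJ model~\cite{ptcf} is
\begin{equation}
\mathbf{x}[t+1]=\Lambda[t]W[t]\mathbf{x}[t]+(I-\Lambda[t])\mathbf{s},
\label{eq:model}
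\end{equation}
where $\Lambda[t]=\diag(\lambda_1[t],\dots,\lambda_n[t])$ contains the
susceptibilities $\lambda_i[t]\in[0,1]$. We require only that the influence
matrix $W[t]$ be sub-row-stochastic. This covers both the row-stochastic
matrices of~\cite{aa} and the zero rows allowed there when $\lambda_i[t]=0$.
The state transition matrix
\[
\Phi(t,\tau):=\Lambda[t-1]W[t-1]\cdots\Lambda[\tau]W[\tau],
\]
with $\Phi(\tau,\tau):=I$, is sub-row-stochastic. In particular,
$\|\Phi(t,\tau)\|$ is at most one and is nonincreasing in $t$.

\begin{defa}[Stability]
The model is \emph{asymptotically stable} if $\|\Phi(t,\tau)\|\to0$ as
$t\to\infty$ for every $\tau\ge0$. It is \emph{exponentially stable}, with
growth factor $c>0$ and decay rate $\gamma\in(0,1)$, if
$\|\Phi(t,\tau)\|\le c\gamma^{t-\tau}$ whenever $t\ge\tau\ge0$.
\end{defa}

Assumptions~1 and~2 of~\cite{aa}, which concern vanishing susceptibilities, are
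not needed. All our examples satisfy them, because they have row-stochastic
influence matrices and positive susceptibilities.

\section{Temporal Network Structure}
\label{sec:temporal}
The \emph{layer} at time $t$ has an edge of weight $w_{ij}[t]$ from $\vv_j$ to
$\vv_i$ whenever $w_{ij}[t]>0$. We fix thresholds $\epsilon,w\in(0,1)$, common
to all layers. Excluding the value one loses nothing, since the conditions
below persist when a threshold is lowered.

\begin{defa}[Temporal Paths]
\label{def:path}
Let $r\le k$. A \emph{temporal path} of length $k-r$ from $\vv_j$ in layer $r$
to $\vv_i$ in layer $k$ is a sequence $j=i_r,i_{r+1},\dots,i_k=i$ whose weights
\[
w_{i_t i_{t-1}}[t],\qquad r<t\le k,
\]
are positive. It is an \emph{s-path} if $\lambda_j[r]<1$. It is
\emph{influential} if $\vv_j$ is \emph{$\epsilon$-stubborn} in layer $r$, that
is, $\lambda_j[r]\le1-\epsilon$, and all its weights are at least $w$. It is
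\emph{self-avoiding} if $i_r,\dots,i_k$ are distinct.
\end{defa}

An $\epsilon$-stubborn agent is thus reached by an influential path of length
zero. Paths may revisit agents unless we say otherwise.

\begin{defa}[DTGs, WDTGs, and Depth]
\label{def:dtg}
Following \cite[Definition~4]{aa}, a window $[a,b)$ is a \emph{DTG} if, for
some $k\in[a,b)$, every agent in layer $k$ is the endpoint of an influential
path that starts in the window. These paths \emph{certify} the window. The
\emph{depth} of a DTG is the least $\ell$ for which it can be certified by
paths of length at most $\ell$. A \emph{weakly defected temporal graph} (WDTG)
is a window certified in the same way by s-paths.
\end{defa}

\begin{rem}
The first edge of a path lies in the layer after the one in which its source is
stubborn, because $\lambda_j[r]$ first affects $x_j[r+1]$. This matches the
count of edges in the proof of \cite[Lemma~1]{aa} and the convention
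of~\cite{ptcf}. Using the same layer for both would make (S) false even for
windows of length one. To see this, as in \cite[Example~2]{ptcf}, let two
agents always give weight one to each other, with $\Lambda[t]=\diag(\frac12,1)$
for even $t$ and $\Lambda[t]=\diag(1,\frac12)$ for odd $t$. In each layer one
agent is stubborn and the other listens to it, yet
$\Phi(2t,0)=\diag(1,4^{-t})$.
\end{rem}

\begin{lem}
\label{lem:contraction}
If $[a,b)$ is a DTG of depth $\ell$, then
\[
\|\Phi(b,a)\|\le1-\epsilon w^{\ell}.
\]
\end{lem}

\begin{proof}
Take certifying paths of length at most $\ell$ that end in layer $k$. Fix $i$,
and let the path to $\vv_i$ start from $\vv_j$ in layer $r$. Put
$P:=W[k]\cdots W[r+1]$, with $P=I$ if $r=k$. The product of the weights of the
path is one of the nonnegative terms in the expansion of $p_{ij}$, so
$p_{ij}\ge w^{\ell}$. Since $\Lambda[t]W[t]\le W[t]$ for all $t$,
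\begin{align}
\Phi(k+1,a)\one
&=\underbrace{\Phi(k+1,r+1)}_{\le P}\,\Lambda[r]\,
  \underbrace{W[r]\Phi(r,a)\one}_{\le\one}\notag\\
&\le P\Lambda[r]\one\le\one-P(I-\Lambda[r])\one.
\label{eq:key}
\end{align}
The $i$-th entry on the right is at most
$1-p_{ij}(1-\lambda_j[r])\le1-\epsilon w^{\ell}$. As $i$ was arbitrary,
$\|\Phi(b,a)\|\le\|\Phi(k+1,a)\|\le1-\epsilon w^{\ell}$.
\end{proof}

\begin{rem}
The one obstacle in this lemma is that paths are defined by $W[t]$, whereas
$\Phi$ also contains the susceptibilities of the intermediate agents, which may
be arbitrarily small. The two-case argument of \cite[Lemma~1]{aa} does not
discuss these factors. The proof in~\cite{ptcf} handles them layer by layer,
using its deficiency identity and distinguishing stubborn from influenced
agents at each step. Inequality~\eqref{eq:key} removes them all at once, so the
identity, the recursive sets, the induction, and the cases are not needed.
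\end{rem}

\section{Asymptotic Stability of the TVFJ Model}
\label{sec:stability}
We begin with an example in which Lemma~\ref{lem:contraction} holds with
equality. It refutes (S) when paths may revisit agents.

\begin{ex}
\label{ex:counter}
Let $n=2$ and
\[
W_1=\begin{bmatrix}1&0\\1-w&w\end{bmatrix},\qquad
W_2=\begin{bmatrix}1-w&w\\1-w&w\end{bmatrix}.
\]
For $\ell\ge1$, let the block $B_\ell$ consist of the following $\ell+1$
layers, in order:
\begin{itemize}
\item one layer with $W=I$ and $\Lambda=\diag(1,1-\epsilon)$;
\item $\ell-1$ layers with $W=W_1$ and $\Lambda=I$;
\item one layer with $W=W_2$ and $\Lambda=I$.
\end{itemize}
A path can start from $\vv_2$ in the first layer, stay at $\vv_2$ along
self-loops of weight $w$, and reach either agent in the last layer along an
edge of weight $w$. Hence $B_\ell$ is a DTG. Its depth is exactly $\ell$,
because its influential paths must start in the first layer and cannot reach
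$\vv_1$ before the last.

The matrices $\Lambda W$ of the three stages act by
\begin{equation}
\one\mapsto\begin{bmatrix}1\\1-\epsilon\end{bmatrix}
\mapsto\begin{bmatrix}1\\1-\epsilon w^{\ell-1}\end{bmatrix}
\mapsto(1-\epsilon w^{\ell})\one.
\label{eq:block}
\end{equation}
Take $\epsilon=w=\frac12$ and run $B_1,B_2,B_3,\dots$ in succession. The time
axis is then partitioned into DTGs, but for every $t$,
\[
\|\Phi(t,0)\|\ge\prod_{m\ge1}(1-2^{-m-1})
\ge1-\sum_{m\ge1}2^{-m-1}=\tfrac12 .
\]
\end{ex}

Deep windows can therefore contract too little. The main theorem accounts for
this by giving a window of depth $\ell$ the weight $w^\ell$.

\begin{thm}
\label{thm:main}
Let $[a_m,b_m)$, $m\ge1$, be pairwise disjoint DTGs of the
model~\eqref{eq:model}, with depths $\ell_m$. If
\begin{equation}
\sum_{m\ge1}w^{\ell_m}=\infty,
\label{eq:div}
\end{equation}
then the model is asymptotically stable. Condition~\eqref{eq:div} holds in each
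of the following cases:
\begin{enumerate}
\item[(a)] the windows have arbitrary lengths and are certified by
self-avoiding paths;
\item[(b)] the paths are unrestricted and $\sum_m w^{b_m-a_m}=\infty$, as
happens when the window lengths are bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Factor $\Phi(t,\tau)$ at the endpoints of the windows contained in $[\tau,t)$.
The factors outside these windows have norm at most one, so
Lemma~\ref{lem:contraction} gives
\begin{equation}
\|\Phi(t,\tau)\|\le\prod_m(1-\epsilon w^{\ell_m})
\le\exp\Bigl(-\epsilon\sum_m w^{\ell_m}\Bigr),
\label{eq:product}
\end{equation}
where $m$ ranges over those windows. Only finitely many windows start before
$\tau$, so by~\eqref{eq:div} the right side tends to zero as $t\to\infty$.
Finally, $\ell_m<n$ in case~(a) and $\ell_m<b_m-a_m$ in case~(b), which
gives~\eqref{eq:div} in both.
\end{proof}

\begin{rem}
Case~(a) is statement (S) when a path is understood to have distinct vertices.
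Case~(b) is exactly the condition under which the product
$\prod_m(1-\epsilon w^{b_m-a_m})$ used in~\cite{aa} vanishes, so it includes
every instance in which that argument is valid. Neither case restricts the gaps
between windows. Case~(a) and the case of bounded lengths can also be deduced
from \cite[Theorem~12]{ptcf}.
\end{rem}

A particular model may be stable for reasons that its DTGs do not detect.
However, no condition on the depths alone can improve on~\eqref{eq:div}, and no
condition on the window lengths alone can improve on~(b).

\begin{thm}
\label{thm:sharp}
Let $n\ge2$ and $\epsilon,w\in(0,1)$, and let $\ell_1,\ell_2,\dots$ be
nonnegative integers with $\sum_m w^{\ell_m}<\infty$. There is an $n$-agent
model, with row-stochastic influence matrices and positive susceptibilities,
that is not asymptotically stable although its time axis is partitioned into
DTGs of depths $\ell_m$ and lengths $\ell_m+1$.
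\end{thm}

\begin{proof}
Use the blocks of Example~\ref{ex:counter}, and let $B_0$ be a single layer
with $W=I$ and $\Lambda=(1-\epsilon)I$. If $n>2$, give each further agent the
same influence row and susceptibility as $\vv_1$, with no weight placed on the
further agents. Each $B_\ell$ is a DTG of depth $\ell$, and as
in~\eqref{eq:block} it maps $\one$ to $(1-\epsilon w^\ell)\one$. Running
$B_{\ell_1},B_{\ell_2},\dots$ in succession gives
\[
\lim_{t\to\infty}\|\Phi(t,0)\|=\prod_{m\ge1}(1-\epsilon w^{\ell_m}).
\]
This product is positive, because its factors are positive and
$\sum_m\epsilon w^{\ell_m}$ converges.
\end{proof}

\subsection{Semi-Periodic Defected Networks}
When DTGs occur at regular intervals, the estimate~\eqref{eq:product} also
supplies a rate.

\begin{cor}
Suppose that every window of a fixed length $p$ is a DTG, and put
$\rho:=1-\epsilon w^{p}$. Then the model is exponentially stable with
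$c=\rho^{-1}$ and $\gamma=\rho^{1/p}$.
\end{cor}

\begin{proof}
The interval $[\tau,t)$ contains $q=\lfloor(t-\tau)/p\rfloor$ disjoint windows
of length $p$, each of depth less than $p$. By~\eqref{eq:product},
$\|\Phi(t,\tau)\|\le\rho^{q}\le\rho^{-1}\rho^{(t-\tau)/p}$.
\end{proof}

This implies \cite[Theorem~2]{aa}, which has the same decay rate and the growth
factor $\rho^{-p}\ge\rho^{-1}$.

\section{Asymptotic Stability of Trust-Based Opinion Dynamics}
\label{sec:trust}
The trust-based model of~\cite{aa} is specified by a fixed row-stochastic
matrix $\hat W$, fixed functions $f_i$ from sets of agents to $[0,1]$ with
$f_i(\emptyset)=0$, and time-varying neighbor sets $\mathcal N_i[t]$. Row $i$
of $W[t]$ is row $i$ of $\hat W$, restricted to $\mathcal N_i[t]$ and rescaled
to sum to one. We leave the row at zero if the restriction vanishes. The
susceptibilities are $\lambda_i[t]=f_i(\mathcal N_i[t])$.

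\begin{thm}
\label{thm:trust}
Suppose that a trust-based model has infinitely many pairwise disjoint WDTGs.
If their lengths are bounded, or if they are certified by self-avoiding
s-paths, then the model is asymptotically stable.
\end{thm}

\begin{proof}
There are finitely many possible neighbor sets, so the numbers $1-\lambda_i[t]$
and $w_{ij}[t]$ take finitely many values. Choose $\epsilon,w\in(0,1)$ below
all the positive ones. Every s-path is then influential, so every WDTG is a
DTG, and Theorem~\ref{thm:main} applies.
\end{proof}

The case of bounded lengths is \cite[Theorem~3]{aa}. For unrestricted paths,
that bound cannot simply be omitted. Indeed, Example~\ref{ex:counter} is
trust-based, with $\hat W=W_2$, $f_2(\{\vv_2\})=1-\epsilon$, and all other
values of $f_1$ and $f_2$ on nonempty sets equal to one.

\section{Conclusion}
\label{sec:conclusion}
The stability of the TVFJ model under recurring DTGs reduces to one comparison
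with a French--DeGroot product, followed by multiplication over windows. This
proves the theorem of~\cite{aa} as stated when paths are self-avoiding. When
paths may revisit agents, the stated theorem is false, and the same argument
proves it under $\sum_m w^{\ell_m}=\infty$. For two or more agents, this is the
weakest sufficient condition on the depths alone. Any stronger test must use
more information about the network than the thresholds and the depths of its
defected windows.

\end{document}
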